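# Sharp Bounds on the Mean and Covariance Error of Expectation Propagation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Gaussian expectation propagation (EP) for a posterior on $\mathbb R^d$ with a Gaussian prior and $n$ log-concave factors. Existing guarantees for its mean and covariance need a fixed dimension and bounds on the derivatives of the factors. We determine the worst-case error of EP fixed points under log-concavity alone, up to absolute constants. EP underestimates a standard deviation by a factor of at most $O(d\sqrt{\log n})$ and overestimates it by a factor of at most $O(d)$. Its mean is within $O(d)$ posterior standard deviations of the true mean. For factors that depend on one linear functional, we replace $d$ by an effective dimension and bound every eigenvalue of the covariance ratio. Probit models attain these bounds. We also show that a deterministic polynomial-time method with mean error $d^{1-\varepsilon}$ would give a deterministic approximation scheme for the volume of polytopes.

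## 1 Introduction

A large class of Bayesian models has a posterior of the form
$$p(x)\propto \mathcal N(x;\mu_0,K)\prod_{i=1}^n \ell_i(x),\qquad x\in\mathbb R^d, \tag{1}$$
where each factor $\ell_i$, called a *site*, is log-concave. We call a site *scalar* if it depends only on $a_i^{\mathsf T}x$. One example is probit regression and Gaussian process classification, where
$$\ell_i(x)=\Phi(a_i^{\mathsf T}x+b_i)$$
and $\Phi$ is the normal distribution function. A second is a Gaussian truncated to a polytope. General sites arise when $\ell_i$ is the likelihood of a whole shard of data.

Expectation propagation [Minka 2001; Opper and Winther 2005] approximates $p$ by a Gaussian $q$, matching moments one site at a time. It is often very accurate in experiments [Kuss and Rasmussen 2005; Nickisch and Rasmussen 2008]. The error bounds of Dehaene and Barthelmé [2015, 2018] explain this for smooth sites in a fixed dimension. They do not cover hard constraints, and the 2018 paper names growing dimension and nonparametric models as the main case left open. To our knowledge, it has not been known whether the error of the EP moments is bounded by any function of $n$ and $d$ alone.

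We show that it is, and we find the function. There are three contributions.

- We bound the mean and covariance error of every EP fixed point, with no assumption on smoothness, on the design or on the conditioning of $K$. For scalar sites the bounds cover the whole spectrum and involve only $n$ and an effective dimension computed from $q$.
- We construct probit models that attain the bounds. In one of them EP gives exponentially small probability to a label whose true predictive probability is close to one.
- We show that improving the exponent of the mean bound by any deterministic polynomial-time method would derandomize the approximation of polytope volumes.

### 1.1 Related work

The closest results are those of Dehaene and Barthelmé. Their 2015 paper proves an $O(n^{-2})$ error for the mean in one dimension, for strongly log-concave sites with bounded higher derivatives. Their 2018 paper proves asymptotic exactness in the large-data limit. These bounds are much smaller than ours where they apply, but their constants depend on the sites. Hjort and Titterington [2026] study asymptotic moments in simple mixture models. Opper, Paquet and Winther [2013] derive perturbative corrections from an exact factorization of the posterior at a fixed point, which we use in Lemma 1.

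Cunningham, Hennig and Lacoste-Julien [2011] found that repeated and redundant constraints degrade EP on polyhedra. Our lower bounds amplify this effect. Convergent algorithms for the EP equations are given by Opper and Winther [2005] and by Seeger and Nickisch [2011]. Our results concern fixed points, however they are found.

Finally, our theorems have geometric counterparts. The identity (2) below resembles the decomposition of the identity in the theorem of John [1948]. Huang [2018] showed that the centroid of a convex body can be at distance of order $d$ from the center of its John ellipsoid, in the norm of that ellipsoid. The use of the Khatri–Šidák inequality to bound the volume of an intersection of slabs goes back to Gluskin [1989].

## 2 Preliminaries

We write $|\cdot|$ for the Euclidean norm, $\|x\|_M^2=x^{\mathsf T}Mx$, and $G$ for a standard normal variable with density $\varphi$. The letters $c,C$ denote positive absolute constants that may change from line to line. A density is *isotropic* if it has mean $0$ and covariance $I$.

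**Assumption 1.** In (1), $K\succ0$, each $\ell_i:\mathbb R^d\to[0,\infty)$ is log-concave, and the normalizing constant is positive.

**Definition 1.** Let $\tilde\ell_1,\dots,\tilde\ell_n$ be exponentials of quadratic functions, with $\tilde\ell_i$ depending only on $a_i^{\mathsf T}x$ if site $i$ is scalar. The Gaussian $q\propto\mathcal N(\mu_0,K)\prod_i\tilde\ell_i$ is an *EP fixed point* if, for every $i$,

- the cavity $q/\tilde\ell_i$ is proportional to a proper Gaussian, and
- the tilted density $p_i\propto q\,\ell_i/\tilde\ell_i$ has the same mean and covariance as $q$.

Let $(\mu_p,\Sigma_p)$ and $(\mu_q,\Sigma_q)$ be the moments of $p$ and $q$. Let
$$s_1\ge\dots\ge s_d$$
be the square roots of the eigenvalues of $\Sigma_q^{-1}\Sigma_p$. These are the principal ratios of true to reported standard deviation, so a large $s_j$ means that EP is overconfident. The *effective dimension* is
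$$k=\operatorname{tr}(I-K^{-1}\Sigma_q).$$
All these quantities are invariant under affine changes of variable.

## 3 The standard form of a fixed point

We choose coordinates in which $q=\mathcal N(0,I)$. The fixed point equations then become one condition for each site and one linear identity between the sites.

**Definition 2.** Let $\phi:\mathbb R^m\to(-\infty,\infty]$ be convex and let $T\prec I$ be symmetric. The pair $(\phi,T)$ is *standard* if the density proportional to $\exp(-\frac12z^{\mathsf T}(I-T)z-\phi(z))$ is isotropic.

**Lemma 1.** *Suppose Assumption 1 holds and $q=\mathcal N(0,I)$ is a fixed point. Then there are standard pairs $(\phi_i,T_i)$ with $T_i\succeq0$ such that, with $\Lambda=K^{-1}$,*
$$\Lambda+\sum_iT_i=I,\qquad p\propto e^{-V},\qquad V(x)=\tfrac12x^{\mathsf T}\Lambda x+\Psi(x),\qquad \Psi=\sum_i\phi_i. \tag{2}$$
*Conversely, any standard pairs with $\Lambda=I-\sum_iT_i\succ0$ define through (2) a model with sites $e^{-\phi_i}$ and fixed point $\mathcal N(0,I)$.*

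A scalar site corresponds to a one-dimensional standard pair $(\phi_i,\tau_i)$ and a unit vector $u_i$. It contributes $\phi_i(u_i^{\mathsf T}x)$ to $\Psi$ and has $T_i=\tau_iu_iu_i^{\mathsf T}$. We have $k=\sum_i\operatorname{tr}T_i<d$, and for scalar sites also $k<n$.

**Lemma 2.** *Consider a model (2) with $\Lambda\succ0$, and convex functions $\phi_i^\nu\to\phi_i$ almost everywhere. After an affine change of its argument and the addition of a linear function, each $\phi_i^\nu$ belongs to a standard pair. For large $\nu$ these pairs define models (2) whose effective dimensions, posteriors and posterior moments converge to those of the original model. Scalar sites remain scalar, with the same $u_i$.*

**Remark 1.** Taking Moreau envelopes in Lemma 2, we may assume in all upper bounds that each $\phi_i$ is finite with Lipschitz gradient. We call such a pair *smooth*. Bounds on the KL divergence pass to the limit by lower semicontinuity.

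## 4 The accuracy of expectation propagation

Moment matching forces each $\phi_i$ to be small near the origin and to grow away from it. The growth is measured by
$$\chi(\sigma)=\frac{\sigma}{\sqrt{\log(e/\sigma)}},\qquad \chi(0)=0.$$
This function is increasing and convex on $[0,1]$, since $\chi'=L^{-1/2}+\frac12L^{-3/2}$ with $L=\log(e/\sigma)$.

**Lemma 3.** *Let $(\phi,T)$ be a smooth standard pair. Then $\phi$ is bounded below. Add a constant so that $\inf\phi=0$. Then:*

*(a) $\phi(x)\le2\operatorname{tr}T$ for $|x|\le1/4$.*

*(b) $\phi(rv)+\operatorname{tr}T\ge c\,r\,\chi(v^{\mathsf T}Tv)$ for every unit vector $v$ and every $r\ge0$.*

*(c) In dimension one, with $T=\tau$ and $\bar\phi(z)=\max\{\phi(z),\phi(-z)\}$, we have $E[1-e^{-\bar\phi(G)}]\le C\tau$.*

We use the normalization $\inf\phi_i=0$ in all upper bounds.

### 4.1 Error analysis for scalar sites

**Theorem 1.** *Suppose Assumption 1 holds and all sites are scalar. Every EP fixed point satisfies, for $1\le j\le d$,*
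$$s_j\le C\Big(1+\frac kj\sqrt{\log(2+n/j)}\Big),\qquad s_{d+1-j}\ge\frac{c\,j}{j+k}, \tag{3}$$
*and*
$$\|\mu_p-\mu_q\|_{\Sigma_q^{-1}}\le C\big(1+k\sqrt{\log(2+n)}\big),\qquad \|\mu_p-\mu_q\|_{\Sigma_p^{-1}}\le C(1+k). \tag{4}$$

**Remark 2.** Large errors occur in only a few directions. In a Gaussian process model with $n=d$, at least 99% of the $s_j$ lie between two absolute constants, for every kernel and every data set.

**Remark 3.** The Laplace approximation has no such guarantee, even for $n=d=1$. For $p\propto\varphi(x)\Phi(bx)$, the curvature of $-\log p$ at the mode is at least $1+z^2$, where $z=b^2\varphi(z)/\Phi(z)$. This diverges as $b\to\infty$, while the true variance tends to $1-2/\pi$.

EP is usually described as an approximate minimizer of $\mathrm{KL}(p\|q)$. The next corollary bounds this divergence.

**Corollary 1.** *Under the assumptions of Theorem 1, $\mathrm{KL}(p\|q)\le C(1+k^2\log(2+n))$.*

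### 4.2 Error analysis for general sites

For general sites, the bounds on the mean and on the extreme ratios hold with $d$ in place of $k$.

**Theorem 2.** *Suppose Assumption 1 holds. Every EP fixed point satisfies*
$$s_1+\|\mu_p-\mu_q\|_{\Sigma_q^{-1}}\le Cd\sqrt{\log(2+n)},\qquad s_d\ge\frac cd,\qquad \|\mu_p-\mu_q\|_{\Sigma_p^{-1}}\le Cd.$$

## 5 Worst-case models

### 5.1 Probit regression

By a *probit model* we mean (1) with sites $\Phi(a_i^{\mathsf T}x+b_i)$.

**Theorem 3.** *There is an absolute constant $C_1$ such that the following holds for all positive integers $n\ge d\ge C_1j$. Some probit model in dimension $d$, with at most $n$ sites, has an EP fixed point with*
$$s_j\ge c\,\frac dj\sqrt{\log(2+n/j)},\qquad s_{d+1-j}\le C\,\frac jd.$$
*For $j=1$ this fixed point also satisfies*
$$\|\mu_p-\mu_q\|_{\Sigma_q^{-1}}\ge cd\sqrt{\log n},\qquad \|\mu_p-\mu_q\|_{\Sigma_p^{-1}}\ge cd,\qquad \mathrm{KL}(p\|q)\ge cd^2\log n.$$
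*If a site may be a product of probit factors, the claims for $j=1$ hold for all $n,d\ge C_1$.*

**Remark 4.** Since $k<d$, Theorems 1 and 2 and Corollary 1 are sharp up to constants in these ranges. The last claim shows that a constant number of data shards can already produce an error of order $d$.

**Corollary 2.** *For $j=1$, the model of Theorem 3 has a probit test point at which one label has true predictive probability at least $1-C/d^2$ and EP predictive probability at most $e^{-cd^2}$.*

### 5.2 Other deterministic methods

The volume of a polytope has a randomized fully polynomial approximation scheme [Dyer, Frieze and Kannan 1991]. To our knowledge, no deterministic one is known for polytopes given by linear inequalities.

**Theorem 4.** *Fix $\varepsilon\in(0,1)$. Suppose a deterministic polynomial-time algorithm, given rational data for a Gaussian truncated to a full-dimensional polytope in $\mathbb R^d$, returns $\hat\mu$ with $\|\hat\mu-\mu_p\|_{\Sigma_p^{-1}}\le d^{1-\varepsilon}$. Then the volume of a polytope given by rational inequalities has a deterministic fully polynomial approximation scheme.*

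## 6 Conclusions

Log-concavity alone bounds the error of the EP mean and covariance. In the worst case, standard deviations are underestimated by a factor $\Theta(d\sqrt{\log n})$ and overestimated by a factor $\Theta(d)$. For scalar sites the $j$-th worst error decays like $1/j$, up to the logarithm. The corresponding profile for general sites remains open.

## Appendix

## A Analysis tools

We use the following known facts.

**(T1)** Marginals of log-concave functions are log-concave. If $M\succ0$ and $\phi$ is convex, the density proportional to $e^{-z^{\mathsf T}Mz/2-\phi(z)}$ has covariance at most $M^{-1}$ [Brascamp and Lieb 1976].

**(T2)** A log-concave density $f$ on $\mathbb R$ with mean $a$ and variance $\sigma^2$ satisfies $c/\sigma\le\sup f\le1/\sigma$ and $f(z)\le C\sigma^{-1}e^{-c|z-a|/\sigma}$ [Lovász and Vempala 2007]. If $X$ has density proportional to $e^{-U}$ on $\mathbb R^m$ with $U$ convex, then $EU(X)\le\inf U+m$ [Bobkov and Madiman 2011].

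**(T3)** (Borell's lemma; see Brazitikos et al. [2014].) Let $X$ be log-concave and let $\|\cdot\|$ be a seminorm. If $P(\|X\|>r)\le\delta\le1/2$, then $P(\|X\|>ar)\le(2\delta)^{(a+1)/2}$ for $a\ge1$. Moreover, $(E\|X\|^4)^{1/4}\le CE\|X\|$.

**(T4)** (Stein's equation; see Chen, Goldstein and Shao [2011].) For measurable $f:\mathbb R\to[0,1]$ there is a Lipschitz $h$ with $|h|\le2$ and $h'(z)-zh(z)=f(z)-Ef(G)$ almost everywhere.

**(T5)** [Khatri 1967; Šidák 1967.] For a centered Gaussian $w$ and a symmetric convex set $\mathcal K$, the events $\{w\in\mathcal K\}$ and $\{|u^{\mathsf T}w|\le r\}$ are nonnegatively correlated. Integrating over level sets gives two consequences:

- $E\prod_ig_i(|u_i^{\mathsf T}w|)\ge\prod_iEg_i(|u_i^{\mathsf T}w|)$ for nonincreasing $g_i\ge0$.
- $E[g(|u^{\mathsf T}w|)\mid w\in\mathcal K]\le Eg(|u^{\mathsf T}w|)$ for nondecreasing $g\ge0$.

**(T6)** Let convex functions $U_\nu$ converge almost everywhere to a convex $U$ with $0<\int e^{-U}<\infty$. The convergence is locally uniform off the boundary of the domain of $U$ [Rockafellar and Wets 1998, Theorem 7.17]. The integrals of $e^{-U_\nu}$ converge [Artstein-Avidan, Klartag and Milman 2004]. The normalized densities converge in total variation, together with all moments [Cule and Samworth 2010].

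## B Proof of the upper bounds

**Proof of Lemma 1.** Write $\tilde\ell_i(x)\propto\exp(\eta_i^{\mathsf T}x-\frac12x^{\mathsf T}T_ix)$ and set $\phi_i(x)=-\log\ell_i(x)+\eta_i^{\mathsf T}x$. The cavity has precision $I-T_i\succ0$. The tilted density $p_i$ is the density in Definition 2, so the pair is standard. By (T1), $I\preceq(I-T_i)^{-1}$, so every standard pair has $T_i\succeq0$.

Comparing precisions gives $\Lambda+\sum_iT_i=I$. The identity $p\propto q\prod_i(\ell_i/\tilde\ell_i)$ gives the formula for $V$. For the converse, take the prior $\mathcal N(0,\Lambda^{-1})$ and $\tilde\ell_i=e^{-x^{\mathsf T}T_ix/2}$. ∎

**Proof of Lemma 2.** Drop the index $i$, and work in dimension one for a scalar site. Let $b_\nu$ and $S_\nu$ be the mean and covariance of the density proportional to $\exp(-\frac12z^{\mathsf T}(I-T)z-\phi^\nu(z))$. By (T6), $b_\nu\to0$ and $S_\nu\to I$. Substituting $b_\nu+S_\nu^{1/2}z$ for $z$ shows that
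$$\phi^\nu(b_\nu+S_\nu^{1/2}z)+b_\nu^{\mathsf T}(I-T)S_\nu^{1/2}z,\qquad I-S_\nu^{1/2}(I-T)S_\nu^{1/2}$$
is a standard pair. Its matrix tends to $T$, and its function tends to $\phi$ almost everywhere by (T6). So the new $\Lambda$ is eventually positive definite, and the new $V$ converges almost everywhere. Apply (T6) to $V$. ∎

**Proof of Lemma 3.** Let $Z$ have the isotropic density of the pair. For a Lipschitz function $h$ and a unit vector $v$, integration by parts gives
$$E[h(Z)\,\partial_v\phi(Z)]=E[\partial_vh(Z)]-E[h(Z)\,v^{\mathsf T}(I-T)Z]. \tag{5}$$
Hence $E\nabla\phi(Z)=0$ and $E[\nabla\phi(Z)Z^{\mathsf T}]=T$. Averaging the inequality
$$\phi(x)\ge\phi(Z)+\nabla\phi(Z)^{\mathsf T}(x-Z) \tag{6}$$
gives $\phi(x)\ge E\phi(Z)-\operatorname{tr}T$. So $\phi$ is bounded below, and after normalization $E\phi(Z)\le\operatorname{tr}T$.

(a) The set $\{E[\omega Z]:0\le\omega\le2,\ E\omega=1\}$ is compact and convex. Let $Y=v^{\mathsf T}Z$ have median $y_0$. The weight $\omega=2\cdot1\{Y>y_0\}$ gives $E[\omega Y]=E|Y-y_0|\ge1/4$, because $Y$ has density at most $1$. This holds for every unit $v$, so the set contains the ball of radius $1/4$. For $x=E[\omega Z]$, Jensen's inequality gives $\phi(x)\le E[\omega\phi(Z)]\le2\operatorname{tr}T$.

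(b) Let $\Delta=\phi(0)-\phi(Z)+\nabla\phi(Z)^{\mathsf T}Z\ge0$. Since $\phi(0)\le E\phi(Z)$, we have $E\Delta\le\operatorname{tr}T$. By (6), $\nabla\phi(Z)^{\mathsf T}x\le\phi(x)+\Delta$. The left side has mean zero and the right side is nonnegative, so
$$\tfrac12E|\nabla\phi(Z)^{\mathsf T}x|\le\phi(x)+\operatorname{tr}T. \tag{7}$$

Put $\beta=E|\partial_v\phi(Z)|$, $\sigma=v^{\mathsf T}Tv$ and $Y=v^{\mathsf T}Z$. By (5),
$$E[h'(Y)-Yh(Y)]=E[h(Y)(\partial_v\phi(Z)-v^{\mathsf T}TZ)].$$
So (T4) gives, for every measurable $f:\mathbb R\to[0,1]$,
$$|Ef(Y)-Ef(G)|\le2(\beta+|Tv|). \tag{8}$$

By (7), it suffices to prove $\beta\ge c\chi(\sigma)$. We may assume $\beta<\sigma$. For $R>0$ let $g(y)=\operatorname{sign}(y)(|y|-R)_+$, so that $|y-g(y)|\le R$. By (5), Hölder's inequality and (T3),
$$\sigma=E[Y\partial_v\phi(Z)]\le R\beta+P(|Y|>R)+(Eg(Y)^2)^{1/2}\le R\beta+C\,P(|Y|>R)^{1/4}. \tag{9}$$

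Suppose $\sigma\le1/100$ and put $r=\sqrt{\log(1/\sigma)}$. Since $|Tv|\le\sqrt\sigma$, (8) gives $P(|Y|>r)\le5\sqrt\sigma$. By (T3), $P(|Y|>31r)\le(10\sqrt\sigma)^{16}$. With $R=31r$, the last term of (9) is at most $C\sigma^2$. This is at most $\sigma/2$ when $\sigma$ is below an absolute constant $\sigma_0$.

For $\sigma\ge\sigma_0$, Chebyshev's inequality makes that term at most $\sigma/2$ with $R$ an absolute constant. In both cases $\beta\ge\sigma/(2R)\ge c\chi(\sigma)$.

(c) By (a) and (7) at $x=1/4$, we have $\beta\le24\tau$. Then (8) gives $E[1-e^{-\phi(G)}]\le E\phi(Z)+50\tau\le51\tau$. By the symmetry of $G$, replacing $\phi$ by $\bar\phi$ at most doubles this bound. ∎

**Proof of Theorem 1.** We use the standard form with smooth pairs, and Lemmas 5 and 6 of Appendix D. Let $X\sim p$ and $T=I-\Lambda=\sum_i\tau_iu_iu_i^{\mathsf T}$.

*The first inequalities in (3) and (4).* Let $S=E[XX^{\mathsf T}]$ have eigenvalues $r_1^2\ge\dots\ge r_d^2$. Then $s_j\le r_j$ and $|\mu_p|\le r_1$, so it suffices to bound $r_j$. Let $\Pi$ project onto the top $j$ eigenvectors of $S$. Then $S\succeq r_j^2\Pi$ and $\operatorname{tr}(\Pi T)+\operatorname{tr}(\Pi\Lambda)=j$.

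Suppose $\operatorname{tr}(\Pi\Lambda)\ge j/2$. By Lemma 5(b),
$$C(j+k)\ge E|\Pi\Lambda X|^2\ge r_j^2\operatorname{tr}\big((\Pi\Lambda\Pi)^2\big)\ge r_j^2\,j/4.$$
So $r_j\le C\sqrt{1+k/j}$, which is enough.

Otherwise the numbers $\sigma_i=\tau_i|\Pi u_i|^2$ sum to at least $j/2$. By (T3),
$$E|u_i^{\mathsf T}X|\ge c\,(u_i^{\mathsf T}Su_i)^{1/2}\ge c\,r_j|\Pi u_i|^2.$$
Lemma 5(b), Lemma 3(b) and the convexity of $\chi$ now give
$$Ck\ge E\Psi(X)+k\ge c\,r_j\sum_i\chi(\tau_i)|\Pi u_i|^2\ge c\,r_j\sum_i\chi(\sigma_i)\ge c\,r_j\,n\,\chi\Big(\frac j{2n}\Big).$$
Hence $r_j\le C(k/j)\sqrt{\log(2+n/j)}$.

*The second inequalities in (3) and (4).* Let $F$ be spanned by the bottom $j$ eigenvectors of $\Sigma_p$. Apply Lemma 6 to the function $U$ and the set $A$ of Lemma 5(a), with $D=C(j+k)$. The geometric mean of the $j$ smallest $s_i$ is then at least $cj/(j+k)$, and so is the largest of them.

Finally, take $F=\mathbb Rv$ for any unit vector $v$. Since $0\in A$, Lemma 6 gives $|v^{\mathsf T}\mu_p|\le C(1+k)(v^{\mathsf T}\Sigma_pv)^{1/2}$. This is the second inequality in (4). ∎

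**Proof of Corollary 1.** Lemma 4 with $F=\{0\}$ and $W=\mathbb R^d$, together with $\Lambda\preceq I$, gives $(2\pi)^{-d/2}\int e^{-V}\ge e^{-Ck}$. Since $\Psi\ge0$,
$$\mathrm{KL}(p\|q)\le\tfrac12\operatorname{tr}(TS)+Ck.$$
As $0\preceq T\preceq I$ and $\operatorname{tr}T=k$, we have $\operatorname{tr}(TS)\le\sum_{j\le\lceil k\rceil}r_j^2$. Insert the bound on $r_j$ and use $\sum_jj^{-2}<\infty$. ∎

**Proof of Theorem 2.** We have $V\ge0$, and Lemma 3(a) gives $V\le3d$ on the ball of radius $1/4$. Apply Lemma 6 with $U=V$, $F=\mathbb Rv$, $A=[-\frac14,\frac14]v$ and $D=3d$, for each unit vector $v$. This proves the last two inequalities.

For a unit vector $v$, either $v^{\mathsf T}\Lambda v\ge1/2$ or $\sum_i\chi(v^{\mathsf T}T_iv)\ge n\chi(1/(2n))$. In the first case $V(rv)\ge r^2/4\ge r-1$. In the second we use Lemma 3(b). Together they give
$$V(x)\ge\frac{c|x|}{\sqrt{\log(2+n)}}-d.$$
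By (T2), $EV(X)\le4d$. So (T3) gives $(E|X|^2)^{1/2}\le Cd\sqrt{\log(2+n)}$, which bounds both $s_1$ and $|\mu_p|$. ∎

## C Proof of the lower bounds

**Proof of Theorem 3.** We build the models from half-space constraints, and convert them to probit models in Step 5.

*Step 1: walls.* Condition $G$ on $G\ge-a$. The result has mean $\psi=\varphi(a)/\Phi(a)$ and variance $1-\tau$, where $\tau=\psi(a+\psi)$. As $a$ ranges over $\mathbb R$, $\tau$ decreases strictly and continuously from $1$ to $0$ [Sampford 1953]. Standardizing this variable gives the standard pair $(\phi,\tau)$ with
$$\phi(z)=\begin{cases}\tau z/R(\tau),&z\ge-R(\tau),\\ \infty,&\text{otherwise,}\end{cases}\qquad R(\tau)=\frac{a+\psi}{\sqrt{1-\tau}}.$$
We call it a *wall of weight $\tau$*.

The function $R$ is continuous. It is at least $1/2$, because the standardized density is at most $1$. As $a\to\infty$ we have $R\sim a$ and $\tau\sim a\varphi(a)$. Hence $R(\tau)\ge c\sqrt{\log(e/\tau)}$ for all $\tau$.

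Put $R_1=R(1/2)$. Fix an absolute integer $m_0$ such that $R_2=R(1/(2m_0))\ge3R_1$. Put $R_*=(R_2-R_1)/2\ge R_1$.

*Step 2: the common part of two blocks.* Let $N$ exceed a large absolute constant, and let $\theta>0$ satisfy $N\theta^2\le1/4$. Use coordinates $(w,t)\in\mathbb R^N\times\mathbb R$ and set
$$B=(I-\theta^2\mathbf 1\mathbf 1^{\mathsf T})^{1/2},\qquad u_l^\pm=(Be_l,\pm\theta),\qquad z=Bw.$$
Each of the families $(u_l^+)_{l\le N}$ and $(u_l^-)_{l\le N}$ is orthonormal. Place one wall of weight $1/2$ along each $u_l^+$, and $m_0$ walls of weight $1/(2m_0)$ along each $u_l^-$. Their matrices $T_i$ sum to $B^2\oplus N\theta^2$. The prior precision left on $w$ is therefore $\theta^2\mathbf 1\mathbf 1^{\mathsf T}$, with quadratic form
$$\theta^2(\mathbf 1^{\mathsf T}w)^2\le2\theta^2(\mathbf 1^{\mathsf T}z)^2. \tag{10}$$

The walls with index $l$ impose $z_l\ge\max\{-R_1-\theta t,\,-R_2+\theta t\}$. On this set they contribute
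$$\frac{z_l+\theta t}{2R_1}+\frac{z_l-\theta t}{2R_2}$$
to $\Psi$.

In each block, let $p^\circ\propto e^{-\Psi}$ be the density without the prior factor. Under $p^\circ$, given $t$, the $z_l$ exceed their lower limit by independent exponential variables of rate $\frac1{2R_1}+\frac1{2R_2}$. Integrating them out leaves a factor $e^{-N\gamma(\theta t)}$. Here $\gamma$ is continuous and piecewise linear, with slope $-1/R_2$ to the left of $R_*$ and slope $1/R_1$ to the right. Moreover,
$$E_{p^\circ}|\theta\,\mathbf 1^{\mathsf T}z|\le CN\theta\,(1+E_{p^\circ}|\theta t|). \tag{11}$$

*Step 3: block A.* Let $M\ge2$ and $b=1-N\theta^2$. Add $M$ walls of weight $b/M$ along the $t$ axis, and write $R=R(b/M)$. No prior precision is left on $t$. Choose $\theta\in(0,1/(2\sqrt N)]$ such that
$$N\theta/R_2=b/R.$$
This is possible by continuity. The left side is the smaller one as $\theta\to0$. For large $N$ it is the larger one at the right endpoint, since $b/R\le2$. Thus $N\theta\le R_2/R\le C$.

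Under $p^\circ$, the density of $t$ vanishes below $-R$ and is constant on $[-R,R_*/\theta]$. After that it decays exponentially at rate at least $N\theta/R_1$. So $E_{p^\circ}|\theta t|\le C$.

By (10), (11) and Markov's inequality, $E_{p^\circ}e^{-x^{\mathsf T}\Lambda x/2}\ge c$. Therefore $p\le Cp^\circ$. Under $p$, the nonnegative variable $t+R$ thus has density at most $C\theta\le C/(NR)$. Its mean and standard deviation are at least $cNR$. For large $N$ this gives
$$\operatorname{sd}_p(t)\ge cN\sqrt{\log(eM)},\qquad E_pt\ge cN\sqrt{\log(eM)}. \tag{12}$$

*Step 4: block B.* Start again from Step 2, now with $\theta=3R_2/N$. Add a coordinate $y$ and two walls of weight $1/2$ along $\pm\sqrt{1-\theta^2}\,e_y-\theta e_t$. Add one wall of weight $b=1-(N+1)\theta^2$ along $e_t$. The prior precision left is $\theta^2$ on $y$ and zero on $t$.

Put $L=R_1/\theta$. The two new walls impose $\sqrt{1-\theta^2}\,|y|\le\theta(L-t)$, and they contribute $-\theta t/R_1$ to $\Psi$. In particular $\theta t\le R_1\le R_*$. Under $p^\circ$, the density of $t$ is therefore proportional to $(L-t)e^{\kappa t}$ on $[-R(b),L]$, where
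$$\kappa=N\theta/R_2+\theta/R_1-b/R(b)\ge1.$$
So $L-t$ is a gamma variable of shape $2$ and rate $\kappa$, truncated from above. Hence $E_{p^\circ}(L-t)^2\le6$, $E_{p^\circ}y^2\le C\theta^2$ and $E_{p^\circ}|\theta t|\le C$. As in Step 3, it follows that $p\le Cp^\circ$. Therefore
$$E_p(L-t)^2\le C,\qquad L\ge cN,\qquad E_py^2\le C/N^2. \tag{13}$$

*Step 5: probit sites and a proper prior.* In both blocks $\Lambda\succeq0$ and $e^{-V}$ is integrable. Replace every wall of weight $\tau$ by one of weight $(1-\delta)\tau$. Then $\Lambda\succeq\delta I$. By (T6), the bounds (12) and (13) persist for small $\delta$, with adjusted constants.

Next replace each indicator $1\{z\ge-R\}$ by $\Phi(\nu(z+R))$, and apply Lemma 2. For large $\nu$ we obtain a model with exact fixed point $\mathcal N(0,I)$ that still satisfies (12) or (13). Each site is a probit factor times the exponential of a linear function. Moving these exponentials from $\ell_i$ and $\tilde\ell_i$ into the prior mean changes neither $p$, nor $q$, nor any tilted density.

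*Step 6: products.* Take $j$ independent copies of each block, with
$$N=\Big\lfloor\frac d{4(m_0+1)j}\Big\rfloor,\qquad M=\Big\lfloor\frac n{4j}\Big\rfloor.$$
For large $C_1$ this uses $j(2N+3)\le d$ coordinates and $j(2N(m_0+1)+M+3)\le n$ sites. Give the remaining coordinates a standard normal prior.

The $t$ coordinates of the A blocks give the bound on $s_j$. The $y$ coordinates of the B blocks give the bound on $s_{d+1-j}$. For $j=1$, the two bounds on the mean follow from (12) and (13). The bound on the divergence follows from $\mathrm{KL}(p\|\mathcal N(0,I))\ge|\mu_p|^2/2$.

Finally, scalar sites along orthonormal vectors can be merged into one general site. The merged pair is standard, because its density is a product of standardized densities in an orthonormal basis. The walls of Step 2 thus form only $m_0+1$ sites. Taking $j=1$, $N=\lfloor d/4\rfloor$ and $M=\lfloor n/2\rfloor$ proves the last claim. ∎

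**Proof of Corollary 2.** Use the test likelihood $\Phi(t-L/2)$ in block B. EP predicts $\Phi(-L/(2\sqrt2))\le e^{-cd^2}$. By (13), the true probability of the other label is at most $P(L-t>L/4)+\Phi(-L/4)\le C/d^2$. ∎

**Proof of Theorem 4.** Let $\mathcal P\subset\mathbb R^m$ be a full-dimensional rational polytope. After polynomial-time rounding [Grötschel, Lovász and Schrijver 1988, Section 4.6], we may assume $[-1,1]^m\subset\mathcal P\subset[-\rho,\rho]^m$ for an integer $\rho=\operatorname{poly}(m)$. Put
$$g(t)=\log\operatorname{vol}(\mathcal P\cap[-t,t]^m).$$
The function $g$ is concave and nondecreasing, and $g(t)-m\log t$ is nonincreasing. So its right derivative satisfies $0\le g'\le m$ for $t\ge1$. We know $g(1)$ and must estimate $g(\rho)$.

Let $1/\delta$ be an integer, and split $[1,\rho]$ into intervals $J$ of length $\delta$. For such a $J$ and a rational $h$, let $p^\circ\propto e^{-Nht}$ on the polytope
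$$\{(t,y_1,\dots,y_N):t\in J,\ y_l\in\mathcal P\cap[-t,t]^m\text{ for all }l\}.$$
Its marginal in $t$ is proportional to $e^{N(g(t)-ht)}$. Multiplying by $\exp(-|x|^2/(2(Nm+1)\rho^2))$ and normalizing gives a truncated Gaussian $p\le2p^\circ$. Let $\hat t$ be the first coordinate that the algorithm returns on $p$.

Suppose $g'\ge h+\delta$ on $J$. Under $p^\circ$, the distance from $t$ to the right endpoint of $J$ is stochastically dominated by an exponential variable of rate $N\delta$. Under $p$, its second moment is therefore at most $4/(N\delta)^2$. So $\hat t$ is within
$$\frac{2\,(1+(Nm+1)^{1-\varepsilon})}{N\delta}$$
of that endpoint. For some $N=\operatorname{poly}(m,1/\delta)$ this is less than $\delta/2$, and $\hat t$ lies above the midpoint of $J$. Symmetrically, if $g'\le h-\delta$ on $J$, then $\hat t$ lies below the midpoint.

Let $h_J$ be the least $h\in\{0,\delta,\dots,m+\delta\}$ for which $\hat t$ is not above the midpoint. Then
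$$\inf_Jg'-\delta\le h_J\le\sup_Jg'+2\delta.$$
Since $g'$ is monotone, its oscillations over the intervals sum to at most $m$. Hence $\sum_J\delta h_J$ estimates $g(\rho)-g(1)$ within $\delta(m+2\rho)$. This gives any additive accuracy $\zeta$ for $\log\operatorname{vol}\mathcal P$, in time polynomial in the input size and $1/\zeta$. ∎

## D Bound analysis for the posterior

Lemmas 4 and 5 concern a model (2) with smooth scalar sites and $\inf\phi_i=0$.

### D.1 Bounding the sites on a large set

**Lemma 4.** *Let $F\perp W$ be subspaces, let $j=\dim F\ge0$, and let $w$ be standard Gaussian on $W$. There is a set $A\subset F$ containing $0$, with $\operatorname{vol}_j(A)\ge c^j$ if $j\ge1$, such that every $y\in A$ satisfies*
$$|y|^2\le C(j+k),\qquad E\,e^{-\Psi(y+w)}\ge e^{-C(j+k)}.$$

*Proof.* For $r\ge0$ define $g_i(r)=E\exp(-\bar\phi_i(r+|u_i^{\mathsf T}w|))$. Since $\bar\phi_i$ is even and convex, $g_i$ is nonincreasing. By (T5), every $y\in F$ satisfies
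$$E\,e^{-\Psi(y+w)}\ge\prod_ig_i(|u_i^{\mathsf T}y|). \tag{14}$$

Now let $y\sim\mathcal N(0,I_F/4)$ be independent of $w$. We have $|u_i^{\mathsf T}y|+|u_i^{\mathsf T}w|=\max_\pm|u_i^{\mathsf T}(y\pm w)|$, and both of these Gaussian variables have variance at most $1$. So Lemma 3(c) gives
$$E[1-g_i(|u_i^{\mathsf T}y|)]\le C\tau_i. \tag{15}$$

Let $\rho_i=\sup\{r:\bar\phi_i(r)\le2\}$, which may be infinite. By Lemma 3(a) and (c), $\rho_i\ge1/4$ and $P(|G|>\rho_i)\le C\tau_i$. Define
$$\mathcal K=\{y\in F:|u_i^{\mathsf T}y|\le\rho_i/2\text{ for all }i\}.$$
On $\mathcal K$ we have $g_i\ge e^{-2}P(|G|\le1/8)$, and hence $-\log g_i\le C(1-g_i)$.

Let $\alpha_i\le1$ be the length of the projection of $u_i$ onto $F$. Constraint $i$ is void if $\alpha_i=0$ or $\rho_i=\infty$. Otherwise we use $P(|G|>\rho+a)\le e^{-a^2/2}P(|G|>\rho)$, valid for $\rho,a\ge0$. It shows that constraint $i$ fails with probability
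$$P(|G|>\rho_i/\alpha_i)\le e^{-(1/\alpha_i-1)^2/32}\,P(|G|>\rho_i)\le C\alpha_i^2\tau_i.$$
This probability is also at most $P(|G|>1/4)<1$. By (2), $\sum_i\alpha_i^2\tau_i\le j$. So (T5) gives $P(y\in\mathcal K)\ge e^{-Cj}$.

Put $\Gamma(y)=|y|^2+\sum_i(1-g_i(|u_i^{\mathsf T}y|))$. Applying (T5) to each coordinate of $y$ and to each term of the sum, and then using (15), gives
$$E[\Gamma\mid y\in\mathcal K]\le E\Gamma\le C_2(j+k)$$
for an absolute constant $C_2$. Let $A=\{y\in\mathcal K:\Gamma(y)\le2C_2(j+k)\}$.

By Markov's inequality, $P(y\in A)\ge\frac12e^{-Cj}$. The density of $y$ is at most $1$, which gives the volume bound. The set $A$ contains $0$, because $\Gamma$ is smallest there. The two inequalities follow from the definition of $A$ and (14). ∎

### D.2 Bounding the posterior through the effective dimension

**Lemma 5.** *Let $X\sim p$.*

*(a) Every subspace $F$ of dimension $j$ lies in a subspace $H$ of dimension at most $j+2k$ with the following property. The projection of $X$ onto $H$ has density proportional to $e^{-U}$, where $U\ge0$ is finite and convex, and $U\le C(j+k)$ on the set $A$ of Lemma 4 for $W=H^\perp$.*

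*(b) $E\Psi(X)\le Ck$, and $E|\Pi\Lambda X|^2\le C(j+k)$ for every orthogonal projection $\Pi$ of rank $j$.*

*Proof.* (a) Let $H$ be spanned by $F$ and the eigenvectors of $T=I-\Lambda$ with eigenvalue above $1/2$. There are at most $2k$ of these. Let $W=H^\perp$, and let $\Lambda_W$ be the restriction of the quadratic form $\Lambda$ to $W$. Then $I/2\preceq\Lambda_W\preceq I$ and $\operatorname{tr}(I-\Lambda_W)\le k$, so $\det\Lambda_W\ge e^{-2k}$.

For $y\in H$ define
$$e^{-U(y)}=\frac{\int_We^{-V(y+w)}\,dw}{\int_We^{-w^{\mathsf T}\Lambda w/2}\,dw}.$$
By (T1), $U$ is convex. Complete the square:
$$\tfrac12(y+w)^{\mathsf T}\Lambda(y+w)=Q(y)+\tfrac12(w-w_y)^{\mathsf T}\Lambda(w-w_y),$$
where $w_y\in W$ and $Q(y)=\frac12\|y+w_y\|_\Lambda^2$. Let $\gamma_y=\mathcal N(w_y,\Lambda_W^{-1})$ on $W$, and let $p_y$ be the conditional law of $w$ given $y$ under $p$. Since $p_y\propto e^{-\Psi(y+\cdot)}\gamma_y$,
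$$U(y)=Q(y)+E_{p_y}\Psi(y+w)+\mathrm{KL}(p_y\|\gamma_y). \tag{16}$$
All three terms are nonnegative, so $U\ge0$.

The bounds $\Lambda\preceq I$ and $\det\Lambda_W\ge e^{-2k}$ give
$$e^{-U(y)}\ge e^{-k-|y|^2/2}\,E_{w\sim\mathcal N(0,I_W)}\,e^{-\Psi(y+w)}.$$
Lemma 4 completes the proof of (a).

(b) Use (a) with $F=\{0\}$, and let $Y$ be the projection of $X$ onto $H$. By (T2), $EU(Y)\le U(0)+2k\le Ck$. So each term in (16) has mean at most $Ck$. This proves the first claim.

Write $X=(Y+w_Y)+\xi$. Since $\Lambda^2\preceq\Lambda$, we have $|\Pi\Lambda(Y+w_Y)|^2\le2Q(Y)$.

Under $\gamma_y$, the vector $\Lambda^{1/2}\xi$ is standard Gaussian on a subspace. So $\Pi\Lambda\xi$ is a centered Gaussian with covariance at most $\Pi$, and $E_{\gamma_y}\exp(|\Pi\Lambda\xi|^2/4)\le2^{j/2}$. The variational formula for relative entropy gives
$$E_{p_y}|\Pi\Lambda\xi|^2\le4\,\mathrm{KL}(p_y\|\gamma_y)+2j.$$
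Averaging over $Y$ and combining the two parts proves the second claim. ∎

### D.3 Bounding the moments through a level set

**Lemma 6.** *Let $X$ have density proportional to $e^{-U}$ on $\mathbb R^m$, where $U\ge0$ is finite and convex. Let $F$ be a subspace of dimension $j\ge1$, and let $\Sigma_F$ be the covariance of the projection $X_F$ of $X$ onto $F$. Suppose $U\le D$ on a set $A\subset F$, where $D\ge m$. Then*
$$(\det\Sigma_F)^{1/(2j)}\ge c\,\frac jD\operatorname{vol}_j(A)^{1/j}.$$
*If $j=1$ and $0\in A$, then also $|EX_F|\le CD\operatorname{sd}(X_F)$.*

*Proof.* Let $f$ be the density of $X_F$, and let $y_0$ be a mode of $f$. For $y\in A$ and $v\perp F$, convexity and $U\ge0$ give
$$U\big(\tfrac12(y+y_0+v)\big)\le D/2+U(y_0+v).$$
Integrating over $v$, we obtain
$$f\big(\tfrac12(y+y_0)\big)\ge2^{-m}e^{-D/2}f(y_0)\ge e^{-2D}f(y_0). \tag{17}$$
Since $f$ is log-concave and $j\le D$, it follows that $f\ge e^{-2j}f(y_0)$ on the set $y_0+\frac j{2D}(A-y_0)$. Hence
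$$1\ge e^{-2j}f(y_0)\Big(\frac j{2D}\Big)^j\operatorname{vol}_j(A).$$
The entropy of $f$ is at least $-\log f(y_0)$, and it is at most the Gaussian value $\frac12\log\det(2\pi e\,\Sigma_F)$. This proves the first claim.

For the second claim, let $a$ and $\sigma$ be the mean and standard deviation of $X_F$. By (T2), $|y_0-a|\le C\sigma$. By (T2) and (17) with $y=0$, $|y_0/2-a|\le CD\sigma$. Therefore $|a|\le2|y_0/2-a|+|y_0-a|\le CD\sigma$. ∎
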